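# Adaptive Estimation of a Center of Symmetry Begins at Shannon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The center of a symmetric distribution can be estimated at the Fisher information rate without knowing its shape. Finite-sample versions of this classical fact exist for an unknown shape in one dimension and for a known shape in high dimension. We settle the remaining case, an unknown shape in high dimension. Consider symmetric laws on $\mathbb R^d$ with covariance at most $P\,I$, smoothed by standard Gaussian noise. We first prove that below $(1+P)^{d/2}$ samples, no estimator has better worst-case efficiency than the sample mean. The exponent is the capacity of the Gaussian channel, and it is sharp. For laws supported in the ball of radius $\sqrt{Pd}$, full efficiency becomes possible immediately above it. Under the covariance bound alone the transition is gradual, and we compute the optimal efficiency at every exponential sample size. The same analysis gives the exact limiting minimax risk of score estimation in this regime.

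## 1 Introduction

Estimating a location from $n$ noisy observations is one of the basic problems of learning. The sample mean has covariance $\Sigma/n$, where $\Sigma$ is the covariance of the noise. If the noise density is known, maximum likelihood improves this asymptotically to $J^{-1}/n$, where $J$ is the Fisher information. The gain can be arbitrarily large. Stein (1956) suggested, and Stone (1975) proved, that for symmetric noise the full gain is available even when the density is unknown. This phenomenon is called *adaptation*, and it is a starting point of semiparametric theory (Bickel, 1982; Bickel et al., 1993).

A recent line of work asks how many samples these guarantees require. It takes as benchmark the Fisher information of the noise after Gaussian smoothing (Gupta et al., 2022). For a known shape, this benchmark can be attained in high dimension with no exponential cost (Gupta et al., 2023a). For an unknown symmetric shape, it can be attained in one dimension (Gupta et al., 2023b).

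These results leave open the case of an unknown shape in high dimension. Adaptive procedures estimate the score of the noise, which is expensive when $d$ is large. This does not show that adaptation itself is expensive, because the target has only $d$ coordinates and a partial estimate of the score might recover much of the gain. *We prove that, in the worst case, none of the gain can be recovered until $d^{-1}\log n$ reaches the capacity of the Gaussian channel, and we determine how much can be recovered beyond that point.*

Our contributions are as follows.

- In Section 3, we show that the sample mean has optimal worst-case efficiency below $(1+P)^{d/2}$ samples, where $P$ is the ratio of the variance bound to the smoothing variance.
- In Section 4, we give the exact limiting price of adaptation at every exponential sample size. It drops abruptly under a support constraint and gradually under a covariance constraint.
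- In Section 5, we construct the optimal estimator. Along the way we find the exact limiting minimax risk of score estimation.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, and $\phi$ for the standard Gaussian density on $\mathbb R^d$. A law is *symmetric* if it is invariant under $y\mapsto-y$. A quantity is *negligible* if it is $O(e^{-cd})$ for some $c>0$. Asymptotic notation refers to $d\to\infty$, uses the operator norm for matrices, and is uniform over the unknown law and center. Constants may depend on parameters held fixed as $d$ grows.

## 2 Background

**Model.** We observe $n$ independent copies of

$$X=\mu+\xi,\qquad \xi=Y+Z,\qquad Y\sim\nu,\qquad Z\sim \mathrm N(0,I),$$

with $Y$ and $Z$ independent. Both $\mu\in\mathbb R^d$ and the symmetric law $\nu$ are unknown. The noise density, its score (with the sign convention of location problems) and its Fisher information are

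$$f_\nu=\nu*\phi,\qquad s_\nu=-\nabla\log f_\nu,\qquad J_\nu=\mathbb E[s_\nu(\xi)s_\nu(\xi)^\top].$$

Fix $P>0$. Let $\mathcal P_d$ be the class of symmetric laws with $\mathbb E[YY^\top]\preceq P I$. Let $\mathcal P_d^{\rm b}$ be the subclass supported in the ball of radius $\sqrt{Pd}$. A variance bound $\sigma^2$ with smoothing radius $r$ reduces to this model by scaling, with $P=\sigma^2/r^2$. On $\mathcal P_d$ we have $(1+P)^{-1}I\preceq J_\nu\preceq I$.

**Price of adaptation.** For a class $\mathcal C$, define

$$\rho_{n,d}(\mathcal C)=\inf_{\hat\mu}\ \sup_{\nu\in\mathcal C,\ \mu,\ u\ne0}\frac{n\,\mathbb E\langle u,\hat\mu-\mu\rangle^2}{u^\top J_\nu^{-1}u},
\qquad
\rho^{\rm tr}_{n,d}(\mathcal C)=\inf_{\hat\mu}\ \sup_{\nu\in\mathcal C,\ \mu}\frac{n\,\mathbb E\|\hat\mu-\mu\|^2}{\operatorname{Tr}J_\nu^{-1}} .$$

The first quantity compares the error matrix with the Cramér–Rao bound, so it controls all quadratic losses at once. The second concerns the Euclidean loss only. For nonempty $\mathcal C\subseteq\mathcal P_d$,

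$$1\le\rho^{\rm tr}_{n,d}(\mathcal C)\le\rho_{n,d}(\mathcal C)\le1+P. \tag{1}$$

The first inequality follows from the van Trees inequality (Appendix A.2). The last is achieved by the sample mean.

**Asymptotic regime.** Throughout, $n=n_d$ satisfies

$$n^{2/d}\to T\in[1,\infty],\qquad\text{and we set}\qquad \bar T=\max\{T,1+P\}.$$

Every subexponential sample size has $T=1$. The value $T=1+P$ corresponds to $d^{-1}\log n\to\frac12\log(1+P)$, the capacity of the Gaussian channel with power $P$ (Shannon, 1948).

## 3 Fundamental limitations of adaptation in high dimension

The lower bounds in this section hold for every estimator. They come from replacing a law by the empirical measure of a large sample drawn from it. This replacement can raise the Fisher information without making the center any easier to find.

### 3.1 Warm-up: A resampling lower bound

Let $\nu_0$ and $\pi$ be symmetric laws, let $q\in[0,1]$, and draw a *codebook* $c=(c_1,\dots,c_N)$ i.i.d. from $\pi$. Define

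$$\nu_c=(1-q)\,\nu_0+\frac q{2N}\sum_{j=1}^N(\delta_{c_j}+\delta_{-c_j}),\qquad
\bar J=(1-q)J_{\nu_0}+qJ_\pi+\frac nN I. \tag{2}$$

The following lemma is proved in Appendix B.1.

**Lemma 3.1.** *Draw $\mu\sim\mathrm N(0,\lambda^2I)$ independently of $c$, and generate the data from $(\mu,\nu_c)$. Let $G$ be an event determined by $c$. Let $u$ be a unit vector and $\kappa=\mathbb E\langle u,\xi\rangle^4<\infty$, where the expectation also averages over $c$. Then every estimator satisfies*

$$n\,\mathbb E\big[\langle u,\hat\mu-\mu\rangle^2\mathbf 1_G\big]\ \ge\ u^\top\Big(\bar J+\frac{I}{n\lambda^2}\Big)^{-1}u-14\sqrt{\kappa\,\mathbb P(G^c)} .$$

When $n\ll N$, the estimator can therefore use only the information of the population $\pi$. The benchmark is computed from the realized codebook, and we show next that its information can be much larger.

### 3.2 A quantitative lower bound from random codes

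Fix $a,b\ge1$, $Q>0$ and $1<T_1<1+Q$, and take

$$\nu_0=\mathrm N\big(0,(a-1)e_1e_1^\top\big),\qquad \pi=\mathrm N\big(0,\operatorname{diag}(b-1,Q,\dots,Q)\big),\qquad N=\lceil T_1^{d/2}\rceil. \tag{3}$$

**Lemma 3.2.** *Under (3), with probability tending to one,*

$$J_{\nu_c}\succeq\operatorname{diag}\Big(\frac{1-q}a+q,\,1,\dots,1\Big)-o(1)I,\qquad
\operatorname{Cov}\nu_c=(1-q)\operatorname{Cov}\nu_0+q\operatorname{Cov}\pi+o(1).$$

*The same holds if $\pi$ is conditioned on a symmetric set of probability at least $1/2$.*

The proof uses Shannon's random coding argument. Below capacity a codeword can be recovered from its noisy version, so an estimator that knows the codebook faces only the noise $Z$. Combining the two lemmas gives our impossibility result.

**Theorem 3.3.** *For every $T$,*

$$\liminf_{d\to\infty}\rho^{\rm tr}_{n,d}(\mathcal P_d)\ge\Big(1-\frac P{\bar T}\Big)^{-1}.$$

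*If $T<1+P$, then both prices converge to $1+P$, on $\mathcal P_d$ and on $\mathcal P^{\rm b}_d$.*

Below capacity, the sample mean is thus optimal, including its constant. Moreover, no finite $T$ gives full efficiency on $\mathcal P_d$.

**Remark 3.4 (Unsmoothed data).** In the formulation of Gupta et al. (2023b), one observes $\mu+Y$ directly and the smoothed information $J_\nu$ serves only as a benchmark. Our upper bounds apply there after adding Gaussian noise to the data. The obstruction also persists. If $T<1+P$, both prices on $\mathcal P_d$ converge to $P$, which is again the value achieved by the sample mean. See Appendix B.1.

## 4 Fine-grained analysis of the price of adaptation

Section 3 does not say whether capacity is the true threshold, or how quickly efficiency improves above it. We now answer both questions.

**Setup.** For $p\in[0,1]$, let

$$\Phi(P,p)=\sup\left\{\frac{(1-q)/a+q}{(1-q)/a+q/b}\ :\ 0\le q\le p,\ \ a,b\ge1,\ \ (1-q)a+qb\le1+P\right\}. \tag{4}$$

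**Theorem 4.1 (Exact price of adaptation).** *For every $P>0$ and $T\in[1,\infty]$,*

$$\lim_{d\to\infty}\rho_{n,d}(\mathcal P_d)=\Phi\Big(P,\frac P{\bar T-1}\Big).$$

*On the bounded class,*

$$\lim_{d\to\infty}\rho_{n,d}(\mathcal P^{\rm b}_d)=\lim_{d\to\infty}\rho^{\rm tr}_{n,d}(\mathcal P^{\rm b}_d)=\begin{cases}1+P,&T<1+P,\\ 1,&T>1+P.\end{cases}$$

The proof is in Appendix B.3. Formula (4) describes the hardest laws. A codebook that is decodable but too large to learn needs variance about $T-1$ per coordinate, so the covariance bound limits its mass $q$ to $P/(T-1)$. In the direction being estimated, this component has total variance $b$ and the remaining mass has total variance $a$. An estimator that knows the codebook obtains information $1$ from each of its samples, while an adaptive estimator obtains $1/b$.

**Size of the price.** By Jensen's inequality, the denominator in (4) is at least $1/(1+P)$. The numerator exceeds it by $q(1-1/b)$, which is at most $qP/(q+P)$ because $q(b-1)\le P$. The choice $q=p$, $a=b=1+P$ gives a bound in the other direction:

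$$1+pP\le\Phi(P,p)\le1+\frac{pP(1+P)}{p+P}. \tag{5}$$

At $p=P/(\bar T-1)$ the upper bound equals $1+P(1+P)/\bar T$. Hence the sample mean is beaten exactly when $T>1+P$.

Taking $q=p$, $b=p^{-1/2}$ and the largest feasible $a$ shows that $\Phi(P,p)-1\sim p(1+P)$ as $p\to0$. The value of $T$ required for a price of $1+\varepsilon$ on $\mathcal P_d$ is therefore asymptotic to $P(1+P)/\varepsilon$ as $\varepsilon\to0$.

**Comparison with a known shape.** If $\nu\in\mathcal P_d$ is known, a polynomial number of samples gives price $1+o(1)$ (Remark B.3; see Gupta et al., 2023a, for sharper guarantees in the Euclidean norm). The exponential cost in Theorem 4.1 is thus entirely the cost of not knowing the shape. For example, on $\mathcal P_d^{\rm b}$ with $P=3$, this costs a factor $4$ in variance until $n$ reaches $2^{d+o(d)}$, and nothing afterwards.

## 5 Achieving adaptation above capacity

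We now describe the estimator behind the upper bounds. Assume $T>1+P$, fix $t\in(1+P,T)$, and let

$$B=\{x:\|x\|^2\le td\}.$$

The estimator learns the score inside $B$ and uses a linear function outside it.

### 5.1 Learning the score on a ball

Write $\bar s_\nu=s_\nu\mathbf 1\{\|s_\nu\|\le d\}$ for the truncated score, and let $m=\lfloor n/d\rfloor$.

**Proposition 5.1.** *From the first $2m$ observations one can compute $\tilde\mu\in\mathbb R^d$ and $\hat\nu\in\mathcal P_d$ such that, uniformly over $\nu\in\mathcal P_d$ and $\mu$, we have $\mathbb E\|\tilde\mu-\mu\|^4=O(d^4/n^2)$ and*

$$\mathbb E\int_B|f_{\hat\nu}-f_\nu|+\mathbb E\int_B\|\bar s_{\hat\nu}-s_\nu\|^2f_\nu\quad\text{is negligible.}$$

The reason is that, on $B$, every Gaussian mixture is close to one with about $t^{d/2}$ components. This is far fewer than the number of samples. The proposition also leads to an exact result on score estimation.

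**Theorem 5.2.** *Let $\mu=0$. For every $T\in[1,\infty]$,*

$$\lim_{d\to\infty}\ \inf_{\hat s}\sup_{\nu\in\mathcal P_d}\ \frac1d\,\mathbb E\int\|\hat s-s_\nu\|^2f_\nu=\frac P{\bar T}.$$

*The limit is the same if the estimator observes the clean samples $Y_1,\dots,Y_n$.*

This loss is the score matching loss at a fixed noise level. It is also the empirical Bayes regret of the denoiser $x-\hat s(x)$. Above capacity its value is $Pe^{-2R}$ with $R=\lim d^{-1}\log n$, which is the Gaussian distortion–rate function.

### 5.2 Correcting a pilot estimate

Fix $\eta>0$ with $P/(t-1)+\eta<1$. For $\nu\in\mathcal P_d$, with all functions evaluated at $\xi\sim f_\nu$, define

$$K_\nu=\mathbb E[s_\nu s_\nu^\top\mathbf 1_B],\qquad A_\nu=\mathbb E[\xi\xi^\top\mathbf 1_B],\qquad D_\nu=I-\mathbb E[\xi s_\nu^\top\mathbf 1_B],$$

$$W_\nu=(1+P+\eta)I-A_\nu,\qquad H_\nu=K_\nu+D_\nu^\top W_\nu^{-1}D_\nu .$$

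These matrices depend only on the restriction of $f_\nu$ to $B$. The matrix $W_\nu\succeq\eta I$ bounds the second moment of $\xi$ outside $B$, so the tails never have to be estimated. Our estimator is

$$\hat\mu=\tilde\mu+\frac1{n-2m}\sum_{i>2m}\Psi_{\hat\nu}(X_i-\tilde\mu),\qquad
\Psi_\nu(x)=H_\nu^{-1}\Big(\bar s_\nu(x)\mathbf 1_B(x)+D_\nu^\top W_\nu^{-1}x\,\mathbf 1_{B^c}(x)\Big). \tag{6}$$

**Proposition 5.3.** *Uniformly over $\nu\in\mathcal P_d$ and $\mu$,*

$$n\,\mathbb E\big[(\hat\mu-\mu)(\hat\mu-\mu)^\top\big]\preceq H_\nu^{-1}+o(1)I,\qquad
J_\nu\preceq\Big(\Phi\big(P+\eta,\tfrac P{t-1}+\eta\big)+o(1)\Big)H_\nu .$$

*Uniformly over $\mathcal P_d^{\rm b}$, we have $J_\nu\preceq(1+o(1))H_\nu$.*

The proofs for this section are in Appendix B.2.

## 6 Related works & Conclusion

**Adaptive location estimation.** The classical theory fixes the noise law and lets $n$ grow (Stein, 1956; Stone, 1975; Bickel, 1982). Sample splitting and the one-step correction in (6) come from that theory. Robins and Ritov (1997) argued, in other semiparametric models, that such asymptotics can mislead in high dimension. The closest finite-sample results are those of Gupta et al. (2023a, 2023b), which cover known shapes in $\mathbb R^d$ and unknown symmetric shapes in $\mathbb R$, respectively. Further adaptive guarantees for scalar noise appear in Kao et al. (2024), Compton and Valiant (2025), Compton and Schramm (2026) and Wang and Gao (2026). To our knowledge, the dependence of the cost of adaptation on the dimension of the noise had not been determined.

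**Coding arguments.** Random coding is due to Shannon (1948). The estimation error of random codes in Gaussian noise is studied by Merhav et al. (2010). Our approximation by finite mixtures is a soft covering argument (Wyner, 1975; Han and Verdú, 1993). Goldfeld et al. (2020) used channel codes to prove an exponential lower bound for estimating smoothed entropy.

**Score estimation.** Bounds on the score error in terms of the density error are central to empirical Bayes theory (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). Wibisono et al. (2024) use them to obtain minimax rates in fixed dimension. We use an elementary local bound of this type, together with the minimum distance estimator of Yatracos (1985). Theorem 5.2 concerns growing dimension and identifies the limiting risk itself.

**Conclusion.** We determined the price of not knowing the shape of a smoothed symmetric distribution in high dimension. Below Shannon capacity the sample mean cannot be improved in the worst case. Above it, the optimal procedure learns the score on a ball and is linear elsewhere. Our estimator uses $P$ and the smoothing level, and it is not computationally efficient. For the Euclidean loss alone on $\mathcal P_d$ above capacity, we have the bounds of Theorems 3.3 and 4.1 but no exact formula. The critical window on $\mathcal P_d^{\rm b}$ also remains to be described.

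## References

- Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*
- Bickel, P. J., Klaassen, C. A. J., Ritov, Y., Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.*
- Compton, S., Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Compton, S., Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.
- Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli.*
- Goldfeld, Z., Greenewald, K., Niles-Weed, J., Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory.*
- Gupta, S., Lee, J. C. H., Price, E., Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *NeurIPS.*
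- Gupta, S., Lee, J. C. H., Price, E. (2023a). High-dimensional location estimation via norm concentration for subgamma vectors. *ICML.*
- Gupta, S., Lee, J. C. H., Price, E. (2023b). Finite-sample symmetric mean estimation with Fisher information rate. *COLT.*
- Han, T. S., Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory.*
- Jiang, W., Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*
- Kao, Y.-C., Xu, M., Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT.*
- Merhav, N., Guo, D., Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Trans. Inf. Theory.*
- Robins, J. M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
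- Saha, S., Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*
- Shannon, C. E. (1948). A mathematical theory of communication. *Bell Syst. Tech. J.*
- Stein, C. (1956). Efficient nonparametric testing and estimation. *Third Berkeley Symposium.*
- Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*
- Wang, Q., Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
- Wibisono, A., Wu, Y., Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. *COLT.*
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory.*
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*

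## A Additional Technical Background

### A.1 Gaussian mixtures

Let $\nu$ have a finite second moment.

**(F1)** Differentiating the convolution gives $s_\nu(\xi)=\mathbb E[Z\mid\xi]$. Hence $\mathbb E[\xi s_\nu^\top]=I$ and $J_\nu=I-\mathbb E\operatorname{Cov}(Y\mid\xi)$. For every function $\hat Y$ of $\xi$,

$$J_\nu\succeq I-\mathbb E\big[(Y-\hat Y)(Y-\hat Y)^\top\big],$$

with equality for $\hat Y=\mathbb E[Y\mid\xi]$. The Cauchy–Schwarz inequality also gives $J_\nu\succeq(\operatorname{Cov}\xi)^{-1}$.

**(F2)** For a unit vector $u$, we have $\|\partial_uf_\nu\|_{L^1}\le1$ and $\|\partial_u^2f_\nu\|_{L^1}\le2$, because these bounds hold for $\phi$.

**(F3)** By Jensen's inequality, $\mathbb Ee^{\|s_\nu\|^2/4}\le\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$. Therefore $\mathbb E[\|s_\nu\|^2\mathbf 1\{\|s_\nu\|>d\}]$ is negligible.

**(F4)** For fixed $\epsilon>0$, the probability that $|\chi^2_k/k-1|>\epsilon$ is exponentially small in $k$. A noncentral $\chi^2_k$ variable with $k\ge3$ has density at most $C/\sqrt k$, whatever its noncentrality. This follows by Fourier inversion, since its characteristic function has modulus at most $(1+4\omega^2)^{-k/4}$.

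### A.2 The van Trees inequality

Consider a regular model indexed by $\mu\in\mathbb R^d$ whose Fisher information matrix is at most $\mathcal I$ for every $\mu$. If $\mu\sim\mathrm N(0,\lambda^2I)$, every real statistic $\hat\theta$ satisfies

$$\mathbb E(\hat\theta-\langle u,\mu\rangle)^2\ge u^\top(\mathcal I+\lambda^{-2}I)^{-1}u$$

(Gill and Levit, 1995). We apply this only to location families of Gaussian mixtures, possibly accompanied by a discrete variable whose law does not depend on $\mu$. These models have smooth positive likelihoods and centered square-integrable scores, so they are regular.

## B Omitted Proofs

### B.1 Omitted proofs of Section 3

**Proof of Lemma 3.1.** Generate each observation by first drawing a label. The label is $0$ with probability $1-q$, and is $j\in\{1,\dots,N\}$ with probability $q/N$. For label $0$, draw $Y_i\sim\nu_0$. For label $j$, set $Y_i=\pm c_j$ with a fresh uniform sign.

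Reveal the labels to the estimator and integrate out the codebook. Given the labels and $\mu$, the observations split into independent blocks: one for each observation with label $0$, and one for each nonzero label that occurs. The score of a block with respect to $\mu$ is the conditional expectation of the sum of its variables $Z_i$, given the block. Thus:

- an observation with label $0$ contributes information $J_{\nu_0}$;
- a nonzero label that occurs once contributes $J_\pi$, since $\pi$ is symmetric;
- a nonzero label that occurs $k\ge2$ times contributes at most $kI$, by Jensen's inequality.

The expected number of observations of the last kind is at most $n^2/N$. The total information is therefore at most $n\bar J$.

It remains to remove the event $G^c$. Let $\bar X$ be the sample mean and $V=\sqrt n\langle u,\bar X-\mu\rangle$. Given $c$, the summands of $V$ are i.i.d. and centered, so $\mathbb EV^4\le3\kappa$. For $L>0$, let $\hat\theta$ be the projection of $\langle u,\hat\mu\rangle$ onto the interval with center $\langle u,\bar X\rangle$ and radius $L/\sqrt n$. Its error is always at most $(|V|+L)/\sqrt n$. When $|V|\le L$, the interval contains $\langle u,\mu\rangle$, so the projection does not increase the error. Hence

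$$n(\hat\theta-\langle u,\mu\rangle)^2\le n\langle u,\hat\mu-\mu\rangle^2\mathbf 1_G+4L^2\mathbf 1_{G^c}+4V^4/L^2 .$$

Take expectations and apply the van Trees inequality to $\hat\theta$. The infimum over $L$ of $4L^2\mathbb P(G^c)+12\kappa/L^2$ is at most $14\sqrt{\kappa\,\mathbb P(G^c)}$. ∎

**Proof of Lemma 3.2.** The empirical second moment of the codebook has mean squared Frobenius error $O(d^2/N)=o(1)$. This proves the covariance statement.

Let $k=d-1$, and let a prime denote the last $k$ coordinates. Choose $\epsilon>0$ such that

$$(1+Q)(1-\epsilon)>1,\qquad \epsilon<4Q,\qquad T_1e^{2\epsilon}<1+Q.$$

Say that $y$ *matches* $x$ if

$$\|x'\|^2\ge(1+Q)(1-\epsilon)k\qquad\text{and}\qquad\|x'-y'\|^2\le(1+\epsilon)k.$$

If exactly one of the points $\pm c_j$ matches $x$, let $\hat Y(x)$ be that point. Otherwise let $\hat Y(x)=(1-1/a)x_1e_1$.

Draw $\xi=Y+Z$ with a label as in the previous proof. Call the draw a *success* if the label is $0$ and no signed codeword matches $\xi$, or if the label is nonzero and $Y$ is the only match. We show that failure has negligible probability, averaged over $c$.

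By (F4), three events have negligible probability:

- the label is $0$ and $\xi$ satisfies the first inequality;
- the label is nonzero and $Y$ does not match $\xi$;
- the label is nonzero and $-Y$ matches $\xi$, where we use $\xi'+Y'\sim\mathrm N(0,(1+4Q)I_k)$.

Any other signed codeword $y$ is independent of $\xi$. Fix $x$ satisfying the first inequality. The $\mathrm N(0,(1+Q)I_k)$ density at $x'$ is the average over $y'$ of the $\mathrm N(y',I_k)$ density. Therefore

$$\mathbb P(y\text{ matches }x)\,(2\pi)^{-k/2}e^{-(1+\epsilon)k/2}\le\big(2\pi(1+Q)\big)^{-k/2}e^{-(1-\epsilon)k/2}.$$

A union bound gives $2N(1+Q)^{-k/2}e^{\epsilon k}$, which is negligible. Each of these estimates involves at most two codewords at a time, so conditioning $\pi$ changes them by at most a constant factor.

We have $\|\hat Y\|\le\max_j\|c_j\|+\|\xi\|$. Gaussian tail bounds and $\log N=O(d)$ give $\mathbb E\max_j\|c_j\|^4=O(d^2)$. By Cauchy–Schwarz, $\mathbb E[\|Y-\hat Y\|^2\mathbf 1_{\rm failure}]$ is negligible. By Markov's inequality, its conditional expectation given $c$ is $o(1)$ with probability tending to one.

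On success, the error is zero for a nonzero label. For label $0$ it equals $(Y_1-(1-1/a)\xi_1)e_1$, and this scalar has variance $1-1/a$ given that label. Thus, with probability tending to one,

$$\mathbb E\big[(Y-\hat Y)(Y-\hat Y)^\top\mid c\big]\preceq(1-q)(1-1/a)e_1e_1^\top+o(1)I.$$

Now apply (F1). ∎

**Proof of Theorem 3.3.** For $T=\infty$ the claim is contained in (1). For finite $T$, use (3) with

$$Q>\bar T-1,\qquad 0<q<P/Q,\qquad a=1,\qquad b=1+Q,\qquad T<T_1<1+Q. \tag{7}$$

By Lemma 3.2, there is an event $G$ of probability $1-o(1)$ on which $\nu_c\in\mathcal P_d$ and $J_{\nu_c}\succeq(1-o(1))I$. Since $n/N\to0$,

$$\bar J=\Big(1-\frac{qQ}{1+Q}+o(1)\Big)I.$$

Also $\kappa=O(1)$ in every direction. Sum Lemma 3.1 over the coordinate vectors and let $\lambda\to\infty$. For every estimator,

$$\sup_{c\in G,\ \mu}n\,\mathbb E\|\hat\mu-\mu\|^2\ge d\Big(1-\frac{qQ}{1+Q}\Big)^{-1}-o(d).$$

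On $G$ we have $\operatorname{Tr}J_{\nu_c}^{-1}\le d+o(d)$. Letting $q\uparrow P/Q$ and then $Q\downarrow\bar T-1$ proves the first claim.

Now suppose $T<1+P$. Take $q=1$ and $T<T_1<1+Q<1+P$. Let $\pi$ be $\mathrm N(0,QI)$ conditioned on the ball of radius $\sqrt{Pd}$. By Lemma 3.2, with probability $1-o(1)$ we have $\nu_c\in\mathcal P_d^{\rm b}$ and $J_{\nu_c}\succeq(1-o(1))I$.

We need an upper bound on $J_\pi$. The posterior mean under $\pi$ has norm at most $\sqrt{Pd}$, and the conditioning removes a set of negligible probability. If this posterior mean is used under the unconditioned Gaussian prior, its squared error in any unit direction therefore exceeds its error under $\pi$ by at most $o(1)$. Under the Gaussian prior, every estimator has error at least $Q/(1+Q)$. By (F1),

$$J_\pi\preceq\big((1+Q)^{-1}+o(1)\big)I.$$

Summing Lemma 3.1 as before gives $\liminf\rho_{n,d}^{\rm tr}(\mathcal P_d^{\rm b})\ge1+Q$. Let $Q\uparrow P$, and use (1) and $\mathcal P_d^{\rm b}\subseteq\mathcal P_d$. ∎

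**Proof of Remark 3.4.** The sample mean now has covariance at most $PI/n$, while $J_\nu^{-1}\succeq I$. This gives the upper bound.

For the lower bound, choose $Q,v>0$ with $Q+v<P$ and $T<T_1<1+Q/(1+v)$. Take $q=1$ and $\pi=\mathrm N(0,QI)$, and let the unknown law be $\nu=\nu_c*\mathrm N(0,vI)$. Apply Lemma 3.2 after scaling by $(1+v)^{-1/2}$. With probability $1-o(1)$, it gives $\nu\in\mathcal P_d$ and $J_\nu^{-1}\preceq(1+v+o(1))I$. Apply Lemma 3.1 after scaling by $v^{-1/2}$. It gives Euclidean risk at least $d(Q+v-o(1))/n$. Finally, let $v\downarrow0$ and $Q\uparrow P$. ∎

### B.2 Omitted proofs of Section 5

We drop the subscript $\nu$ for quantities associated with the true law.

**Proof of Proposition 5.1.**

*Step 1: the pilot.* Split the first $m$ observations into five blocks of size $\lfloor m/5\rfloor$. Let $\tilde\mu$ be the coordinatewise median of the block means, and let $\Delta=\tilde\mu-\mu$. If $|\Delta_j|>x$, then at least three block means deviate by more than $x$. Chebyshev's inequality gives $\mathbb P(|\Delta_j|>x)\le C(mx^2)^{-3}$. Hence $\mathbb E\Delta_j^4=O(m^{-2})$, and

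$$\mathbb E\|\Delta\|^4=O(d^2/m^2)=O(d^4/n^2).$$

*Step 2: a finite net.* Let $B^+$ be the centered ball of radius $R=\sqrt{td}+1$, and let $\|\cdot\|_+$ be the $L^1$ norm on $B^+$. We have

$$\operatorname{vol}(B^+)\le(2\pi eR^2/d)^{d/2}\le(2\pi et)^{d/2}e^{\sqrt d}.$$

Choose $\epsilon\in(0,1)$ and $t_1$ with $te^\epsilon<t_1<T$, and put $N=\lceil t_1^{d/2}\rceil$. Let $\phi_1(z)=\phi(z)\mathbf 1\{\|z\|^2\ge(1-\epsilon)d\}$. Then $\int(\phi-\phi_1)$ is negligible, and

$$\int\phi_1^2\le\sup\phi_1\le(2\pi e^{1-\epsilon})^{-d/2}.$$

Let $\nu_N$ be the empirical measure of $N$ independent draws from $\nu$. By Cauchy–Schwarz,

$$\mathbb E\|\nu_N*\phi-f\|_+\le2\int(\phi-\phi_1)+\Big(\frac{\operatorname{vol}(B^+)\int\phi_1^2}N\Big)^{1/2}.$$

The fraction is at most $(te^\epsilon/t_1)^{d/2}e^{\sqrt d}$, so the right side is negligible. Fix a realization of $\nu_N$ that satisfies this bound.

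Delete its atoms of norm greater than $R+2\sqrt d$, and round the others to the grid $e^{-d}\mathbb Z^d$. By (F4) and (F2), this changes $\nu_N*\phi$ negligibly in $\|\cdot\|_+$. As $\nu$ ranges over $\mathcal P_d$, at most $\exp(CNd^2)$ different measures result. For each of them, keep one law $\nu$ that produced it. We obtain a set $\mathcal G\subseteq\{f_\nu:\nu\in\mathcal P_d\}$ with $\log|\mathcal G|\le CNd^2$, which is a net of negligible radius for $\|\cdot\|_+$.

*Step 3: selection.* Let $\widehat{\mathbb P}$ be the empirical measure of $X_i-\tilde\mu$ for $m<i\le2m$. Given $\tilde\mu$, these points are i.i.d. from the law $\mathbb P_\Delta$ with density $f(\cdot+\Delta)$. By (F2), this density is within $\|\Delta\|$ of $f$ in $L^1$.

Let $\mathcal S$ consist of the sets $B^+\cap\{g_1>g_2\}$ with $g_1,g_2\in\mathcal G$. Choose $g=f_{\hat\nu}\in\mathcal G$ to minimize $\max_{S\in\mathcal S}|\int_Sg-\widehat{\mathbb P}(S)|$. If $g^*\in\mathcal G$ is closest to $f$, then

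$$\begin{aligned}
\|g-g^*\|_+&\le2\max_S\Big|\int_S(g-g^*)\Big|\le4\max_S\Big|\int_Sg^*-\widehat{\mathbb P}(S)\Big|\\
&\le4\|g^*-f\|_++4\|\Delta\|+4\max_S|\mathbb P_\Delta(S)-\widehat{\mathbb P}(S)|.
\end{aligned}$$

By Hoeffding's inequality, the last maximum has expectation $O(\sqrt{Nd^2/m})$. This is negligible because $t_1<T$. Hence $\delta:=\|g-f\|_+\le2$ has negligible expectation.

*Step 4: from densities to scores.* Compare $\partial_j(f-g)$ with a difference quotient of step $h\in(0,1]$. By (F2),

$$\int_B|\partial_j(f-g)|\le2\delta/h+2h.$$

Optimizing over $h$ and summing over $j$ gives $\int_B\|\nabla f-\nabla g\|=O(d\sqrt\delta)$.

We split $\int_B\|\bar s_{\hat\nu}-s\|^2f$ into three regions.

- Where both scores have norm at most $d$, we have $f\|s-s_{\hat\nu}\|\le\|\nabla f-\nabla g\|+d|f-g|$ and $\|s-s_{\hat\nu}\|\le2d$. This region contributes $O(d^2\sqrt\delta)$.
- Where $\|s\|>d$, the integrand is at most $4\|s\|^2f$. Its integral is negligible by (F3).
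- Where $\|s\|\le d<\|s_{\hat\nu}\|$, the contribution is at most $d^2\big(\delta+\int g\,\mathbf 1\{\|s_{\hat\nu}\|>d\}\big)$. The last integral is negligible by (F3).

Taking expectations completes the proof. ∎

The next lemma shows that restricting $\xi$ to $B$ has almost no effect on $Z$ in any single direction.

**Lemma B.1.** *For $\nu\in\mathcal P_d$, put $p=\mathbb P(\xi\notin B)$ and $\Gamma=\mathbb E[YY^\top\mathbf 1_B(\xi)]$, so that $0\preceq\Gamma\preceq PI$. Then*

$$D=pI+o(1),\qquad A=\Gamma+(1-p)I+o(1),\qquad J-K\preceq(p+o(1))I,$$

$$\mathbb E[\|\xi\|^2\mathbf 1_{B^c}]\le d\,(P+p+o(1)),\qquad p\le\frac P{t-1}+o(1).$$

**Proof.** Fix unit vectors $u,v$, and use subscripts for the corresponding coordinates. Let $E=\{\xi\in B\}$ and $E_u=\{\|\xi-\xi_uu\|^2\le td\}\supseteq E$. Given $(Y,Z_u)$, the variable $\|\xi-\xi_uu\|^2$ is noncentral $\chi^2_{d-1}$. By (F4),

$$\mathbb P(E_u\setminus E)\le Cd^{-1/2}\,\mathbb E\xi_u^2=O(d^{-1/2}).$$

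The variable $Z_u$ is independent of $(Y,\mathbf 1_{E_u})$. Replacing $E$ by $E_u$ and using Cauchy–Schwarz gives

$$\mathbb E[Z_u^2\mathbf 1_E]=1-p+O(d^{-1/4}),\qquad\mathbb E[Y_vZ_u\mathbf 1_E]=O(d^{-1/4}).$$

These bounds are uniform in $u$ and $v$. Thus $\mathbb E[ZZ^\top\mathbf 1_E]=(1-p)I+o(1)$ and $\mathbb E[YZ^\top\mathbf 1_E]=o(1)$. On $E^c$, the corresponding matrices are $pI+o(1)$ and $o(1)$.

By (F1), $D=\mathbb E[\xi Z^\top\mathbf 1_{E^c}]$ and $J-K\preceq\mathbb E[ZZ^\top\mathbf 1_{E^c}]$. Expanding $\xi=Y+Z$ proves the first four claims. The last follows from $ptd\le\mathbb E[\|\xi\|^2\mathbf 1_{B^c}]$. ∎

**Proof of Theorem 5.2.**

*Upper bound.* By (F1), the estimate $\hat s(x)=x/(1+P)$ has loss

$$\operatorname{Tr}J-\frac{2d}{1+P}+\frac{\mathbb E\|\xi\|^2}{(1+P)^2}\le\frac{dP}{1+P}.$$

This settles the case $T\le1+P$. Otherwise take $\hat s(x)=\bar s_{\hat\nu}(x)\mathbf 1_B+(x/t)\mathbf 1_{B^c}$. Its expected loss on $B$ is negligible by Proposition 5.1. By Lemma B.1, its loss on $B^c$, divided by $d$, is at most

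$$p-\frac{2p}t+\frac{P+p}{t^2}+o(1)=p\Big(1-\frac1t\Big)^2+\frac P{t^2}+o(1)\le\frac Pt+o(1).$$

Let $t\uparrow T$. With clean samples, first add Gaussian noise.

*Lower bound.* It suffices to treat finite $T$ and clean samples. Use the random law (7) and the event $G$ from the proof of Theorem 3.3. For a fresh draw $\xi=Y+Z$, (F1) gives

$$\mathbb E\big[\|\hat s(\xi)-Z\|^2\mid c\big]=\mathbb E\big[\|\hat s(\xi)-s_{\nu_c}(\xi)\|^2\mid c\big]+\operatorname{Tr}(I-J_{\nu_c}). \tag{8}$$

On $G$, the trace is $o(d)$.

Let $\check s$ be the projection of $\hat s$ onto the ball of radius $2\sqrt d$. Then

$$\|\check s(\xi)-Z\|^2\le\|\hat s(\xi)-Z\|^2+4\|Z\|^2\mathbf 1\{\|Z\|>2\sqrt d\},$$

and the last term has negligible expectation. Also $\mathbb E[\|\check s(\xi)-Z\|^2\mathbf 1_{G^c}]=o(d)$.

With probability at least $q(1-n/N)$, the fresh draw has a nonzero label that does not occur in the training data. Given this event and the training data, $Y\sim\mathrm N(0,QI)$. The mean squared error in estimating $Z$ is then at least $dQ/(1+Q)$. Combining these facts with (8), the supremum of the risk over $c\in G$ is at least $d\,qQ/(1+Q)-o(d)$. Let $q\uparrow P/Q$ and $Q\downarrow\bar T-1$. ∎

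Before proving Proposition 5.3, we bound the error of a one-step correction. The bound uses the smoothness of $f$, so the correction itself may be discontinuous.

**Lemma B.2.** *Let $\Psi^*\in L^2(f)$ satisfy $\mathbb E[\Psi^*s^\top]=I$. Let $\Psi(x)=Mx+\psi(x)$ be odd, with $\|M\|\le L$, $\sup\|\psi\|\le L$, and $\|Mx\|\le L$ wherever $\psi(x)\ne0$. Put $\zeta=\mathbb E\|\Psi(\xi)-\Psi^*(\xi)\|^2$. For fixed $\tilde\mu=\mu+\Delta$ and $k$ independent observations, let $\hat\mu=\tilde\mu+k^{-1}\sum_i\Psi(X_i-\tilde\mu)$. Then, for every unit vector $u$,*

$$\mathbb E\langle u,\hat\mu-\mu\rangle^2\le\frac{\big(\sqrt{\mathbb E\langle u,\Psi^*\rangle^2}+\sqrt\zeta\big)^2+L^2\|\Delta\|^2+3L^2\|\Delta\|}k+2\zeta\|\Delta\|^2+2L^2\|\Delta\|^4 .$$

**Proof.** We have $\mathbb E\Psi(\xi-\Delta)=-M\Delta+\int\psi(x)f(x+\Delta)\,dx$. Expand $f$ to first order. By symmetry, $\int\psi f=0$. By (F2), the remainder has $L^1$ norm at most $\|\Delta\|^2$. Since $\mathbb E[\xi s^\top]=I$,

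$$\big\|\mathbb E\Psi(\xi-\Delta)+\mathbb E[\Psi s^\top]\Delta\big\|\le L\|\Delta\|^2.$$

Because $J\preceq I$, Cauchy–Schwarz gives $\|\mathbb E[\Psi s^\top]-I\|\le\sqrt\zeta$. The bias of $\hat\mu$ therefore has norm at most $\sqrt\zeta\|\Delta\|+L\|\Delta\|^2$.

For the variance, note that $\langle u,\Psi(x)\rangle^2$ equals $\langle u,Mx\rangle^2$ plus a function bounded by $3L^2$. Replacing $\xi$ by $\xi-\Delta$ raises the mean of the first part by at most $L^2\|\Delta\|^2$. By (F2), it changes the mean of the second part by at most $3L^2\|\Delta\|$. The triangle inequality in $L^2(f)$ finishes the proof. ∎

**Proof of Proposition 5.3.**

*Step 1: comparing $H$ with $J$.* Put

$$A_0=\Gamma+(1-p)I,\qquad W_0=(P+\eta+p)I-\Gamma.$$

By Lemma B.1, $A=A_0+o(1)$ and $W=W_0+o(1)$, and $1-p$ is bounded away from zero. These four matrices therefore have bounded inverses for large $d$. The matrix Cauchy–Schwarz inequality on $B$ gives $K\succeq(I-D)^\top A^{-1}(I-D)$. Hence

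$$K\succeq(1-p)^2A_0^{-1}-o(1)I,\qquad H=K+p^2W_0^{-1}+o(1). \tag{9}$$

In particular, $\|H^{-1}\|=O(1)$ uniformly over $\mathcal P_d$.

Let $\rho=\Phi(P+\eta,\frac P{t-1}+\eta)\ge1$. Since $f$ is positive everywhere, $p>0$. For an eigenvalue $\gamma\in[0,P]$ of $\Gamma$, set

$$a=1+\frac\gamma{1-p},\qquad b=1+\frac{P+\eta-\gamma}p.$$

Then $a,b\ge1$ and $(1-p)a+pb=1+P+\eta$. For large $d$, the triple $(p,a,b)$ is thus feasible in the definition of $\rho$, which gives

$$(\rho-1)\frac{1-p}a+\rho\,\frac pb\ge p.$$

On the corresponding eigenspace, $(1-p)^2A_0^{-1}$ and $p^2W_0^{-1}$ act as $(1-p)/a$ and $p/b$. Therefore

$$(\rho-1)(1-p)^2A_0^{-1}+\rho\,p^2W_0^{-1}\succeq pI.$$

By (9) and Lemma B.1,

$$\rho H\succeq K+pI-o(1)I\succeq J-o(1)I.$$

Since $\|H^{-1}\|=O(1)$, this proves $J\preceq(\rho+o(1))H$.

If $\nu\in\mathcal P_d^{\rm b}$, then given $Y$ the variable $\|\xi\|^2$ has mean at most $(1+P)d$ and variance $O(d)$. Thus $p=o(1)$, and $J\preceq K+o(1)I\preceq(1+o(1))H$.

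*Step 2: the ideal correction.* Let $\Psi^*$ be $\Psi_\nu$ with $s$ in place of $\bar s$. We have $\mathbb E[\xi s^\top\mathbf 1_{B^c}]=D$ and $\mathbb E[\xi\xi^\top\mathbf 1_{B^c}]\preceq W$. Since the two terms of $\Psi^*$ have disjoint supports,

$$\mathbb E[\Psi^*s^\top]=I,\qquad\mathbb E[\Psi^*\Psi^{*\top}]\preceq H^{-1}(K+D^\top W^{-1}D)H^{-1}=H^{-1}.$$

*Step 3: the estimated correction.* Let

$$\varepsilon=\int_B|f_{\hat\nu}-f|+\int_B\|\bar s_{\hat\nu}-s\|^2f.$$

This random variable is bounded by $O(d^2)$ and has negligible expectation.

In the integrals defining $K_{\hat\nu}$, $A_{\hat\nu}$ and $D_{\hat\nu}$, make three successive replacements:

1. Replace $s_{\hat\nu}$ by $\bar s_{\hat\nu}$. The error is negligible by (F3).
2. Replace $f_{\hat\nu}$ by $f$. The error is $O(d^2\varepsilon)$, since the integrands are now $O(d^2)$.
3. Replace $\bar s_{\hat\nu}$ by $s$. The error is $O(d\sqrt\varepsilon)$, by Cauchy–Schwarz.

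The results are $K$, $A$ and $D$.

Both $\nu$ and $\hat\nu$ belong to $\mathcal P_d$. For both laws, the matrices $H^{-1}$, $W^{-1}$ and $D$ therefore have bounded norms. By the identity $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$, the same error bounds hold for $H^{-1}$ and $H^{-1}D^\top W^{-1}$. Since $\mathbb E\|s\|^2+\mathbb E\|\xi\|^2=O(d)$,

$$\zeta:=\int\|\Psi_{\hat\nu}-\Psi^*\|^2f\le d^{O(1)}\varepsilon+O(e^{-cd}).$$

In particular, $\mathbb E\zeta^2$ is negligible.

*Step 4: conclusion.* Condition on the first $2m$ observations. The function $\Psi_{\hat\nu}$ is odd because $\hat\nu$ is symmetric. It satisfies the hypotheses of Lemma B.2 with

$$M=H_{\hat\nu}^{-1}D_{\hat\nu}^\top W_{\hat\nu}^{-1},\qquad\psi(x)=\big(H_{\hat\nu}^{-1}\bar s_{\hat\nu}(x)-Mx\big)\mathbf 1_B(x),\qquad L=O(d).$$

Here $k=n-2m=(1-o(1))n$. By Proposition 5.1 and Cauchy–Schwarz,

$$L^2\,\mathbb E\big[\|\Delta\|^2+3\|\Delta\|\big]=O\Big(\frac{d^3}{\sqrt n}\Big),\qquad
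n\,\mathbb E\big[\zeta\|\Delta\|^2\big]=O\big(d^2\sqrt{\mathbb E\zeta^2}\big),\qquad
nL^2\,\mathbb E\|\Delta\|^4=O\Big(\frac{d^6}n\Big). \tag{10}$$

All three tend to zero. Thus $n\,\mathbb E\langle u,\hat\mu-\mu\rangle^2\le u^\top H^{-1}u+o(1)$, uniformly over unit vectors $u$. ∎

**Remark B.3 (Known shape).** If $\nu$ is known, use the same pilot with $\Psi=J^{-1}\bar s$, $\Psi^*=J^{-1}s$ and $M=0$. Then $\zeta$ is negligible by (F3). Lemma B.2 and (10) give price $1+o(1)$ whenever $n/d^6\to\infty$.

### B.3 Proof of Theorem 4.1

Put $p_T=P/(\bar T-1)$.

*Lower bound on $\mathcal P_d$.* If $T\le1+P$, then $\Phi(P,p_T)=1+P$ by (5), and Theorem 3.3 applies. If $T=\infty$, then $\Phi(P,p_T)=1$, and (1) applies.

Assume $1+P<T<\infty$. Fix $a,b\ge1$ and $q$ with

$$0<q<p_T,\qquad(1-q)(a-1)+q(b-1)<P.$$

Every feasible triple in (4) is a limit of such triples. Choose $Q$ and $T_1$ with $T<T_1<1+Q$ and $qQ<P$, and use (3).

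By Lemma 3.2, on an event $G$ of probability $1-o(1)$,

$$\nu_c\in\mathcal P_d\qquad\text{and}\qquad e_1^\top J_{\nu_c}^{-1}e_1\le\Big(\frac{1-q}a+q\Big)^{-1}+o(1).$$

The matrix $\bar J$ is diagonal, with first entry $(1-q)/a+q/b+o(1)$. Lemma 3.1 with $u=e_1$ and $\lambda\to\infty$ gives

$$\liminf_{d\to\infty}\rho_{n,d}(\mathcal P_d)\ge\frac{(1-q)/a+q}{(1-q)/a+q/b}.$$

Take the supremum over $(q,a,b)$.

*Upper bound on $\mathcal P_d$.* If $T\le1+P$, use (1). Otherwise, Proposition 5.3 and $J_\nu^{-1}\succeq I$ give

$$\limsup_{d\to\infty}\rho_{n,d}(\mathcal P_d)\le\Phi\Big(P+\eta,\frac P{t-1}+\eta\Big).$$

Let $\eta\downarrow0$ and $t\uparrow T$, and take a sequence of nearly maximizing triples $(q,a,b)$. After passing to a subsequence, $q$ converges to a point of $[0,p_T]$. If this point is $0$, the ratio in (4) tends to $1$ by (5). Otherwise $a$ and $b$ stay bounded, because $p_T<1$. A further subsequence then converges to a triple that is feasible for $\Phi(P,p_T)$. In both cases the limit is at most $\Phi(P,p_T)$.

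*The bounded class.* For $T<1+P$, the claim is Theorem 3.3. For $T>1+P$, it follows from the first and last statements of Proposition 5.3, together with (1). ∎
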